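# Binary Decision Diagrams: from Sampling back to Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduced ordered binary decision diagram (ROBDD) can stand for an exponentially larger decision tree. We ask how much compaction saves on a diagram drawn uniformly among those with $n$ decision nodes over $k$ variables. For every feasible $k$, with high probability as $n\to\infty$, the diagram unfolds into a tree with $n\min(n,k)$ leaves, up to a polylogarithmic factor. No decision tree for the same function, whatever its order of queries, is smaller by more than such a factor. For $n=O(k)$ the unfolding has of order $n^2$ leaves and height asymptotic to $8.622\ldots\ln n$. We find the height constant whenever $\ln\min(n,k)/\ln n$ converges, and show that it also gives the depth of the shallowest decision tree. The quadratic and logarithmic upper bounds persist when the profile of the diagram is prescribed arbitrarily.

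## 1 Introduction

Binary decision diagrams [2,12,17] owe their success to the sharing of equal subtrees in a decision tree. The gain can be exponential. The parity of $k$ variables has an ROBDD with $2k-1$ decision nodes, whereas each of its decision trees has at least $2^k$ leaves.

Clément and Genitrini [4] showed how to draw uniformly an ROBDD of a given size without building a tree and compacting it. They later gave a polynomial counting method, which also handles a prescribed profile [5]. One of their aims is to test algorithms on small diagrams, for instance of size linear in $k$. Uniform Boolean functions are of no use for this, since their diagrams have nearly maximal size [11,16].

The sampler never sees a tree, so it is natural to ask: *which tree would have been compacted, and how much did the compaction save?*

We show that the saving is small. With $n$ decision nodes it is a factor $\min(n,k)$, up to powers of $\ln n$. At linear size the tree has of order $n^2$ leaves, and its height is asymptotic to $8.622\ldots\ln n$. Prescribing the profile cannot increase these quantities. In particular, a uniform diagram with the profile of parity has only of order $k^2$ paths. For a given size we also prove matching lower bounds against all decision trees, so we determine the decision tree complexity of the sampled function itself.

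The forward question, on the compacted size of a uniform tree, goes back to Flajolet, Sipala and Steyaert [10]. The closest work on the reverse question is that of Wallner [15]. He studies the decompressed size of chains, a class of acyclic graphs without variables, and mentions the height as a further statistic. For ROBDDs, the number of paths and their average and maximal lengths are established cost measures [3,8,9], but we know of no result on them for uniform diagrams of a given size or profile.

Path lengths have been studied in random recursive acyclic graphs, whose nodes choose their successors independently [1,7]. Broutin and Fawzi [1] proved that, with two successors per node, the longest path from the last node has length asymptotic to $4.311\ldots\ln n$. This is also the height of a random binary search tree [6], and our constant at linear size is twice theirs. Independence of the nodes fails in an ROBDD, because every node must be reachable from the root.

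Our results have consequences for testing. A decision tree of depth $d$ on $k$ variables can be learned exactly from membership queries in time polynomial in $k$ and $2^d$ [13]. So almost all ROBDDs with $n$ nodes can be learned in time polynomial in $n$ and $k$, without knowing the variable order. A program that traverses every path because its memoization is broken will also run in polynomial time on almost all uniform samples.

Section 2 gives the definitions and states the results. Section 3 decomposes a uniform diagram into independent layers. We use this decomposition in Section 4 to count paths, and in Section 5 to bound all decision trees from below.

## 2 Decision diagrams and their unfoldings

We work in the model of [4] and write BDD for ROBDD. We count decision nodes only, so our size $n$ is the size $n+2$ of [4].

**Definition 1 (BDD and profile).** A BDD of *index* $k$ has two sinks $\bot,\top$ of index $0$, and decision nodes with indices in $\{1,\dots,k\}$. A node of index $i$ tests $x_i$ and has an ordered pair of children of smaller index. We require that:

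- the two children of a node differ;
- two nodes of the same index have different pairs of children;
- every decision node has a parent, except the root, which has index $k$.

*Level* $i$ is the possibly empty set of nodes of index $i$, and $p_i$ is its cardinality. The *profile* is $(p_0,\dots,p_k)$. We put $P_i=p_0+\dots+p_i$.

Let $\mathcal B_{n,k}$ be the set of BDDs of index $k$ with $n$ decision nodes, and let $N(n,k)=|\mathcal B_{n,k}|$. Recall that distinct nodes compute distinct functions, and that a function has a unique BDD [2].

**Definition 2 (Unfolding).** The *unfolding* of a BDD is the tree of its paths from the root. We write $L$ for its number of leaves, $H$ for its height, and $T(x)$ for the number of tests made on input $x$. We write $L_{\min}$ and $H_{\min}$ for the least number of leaves and the least height of any decision tree computing the same function. Such a tree may choose its variables adaptively, in any order.

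The unfolding is the full decision tree with its useless tests skipped. Sharing its equal subtrees gives back the BDD.

**Main results.** Throughout, $n\to\infty$. The index or the profile depends on $n$ in any way for which a diagram exists. "W.h.p." means with probability tending to 1. We write $X=O_P(a)$ if $X/a$ is bounded in probability, and $X=\Theta_P(a)$ if $a/X$ is too. Put
$$\lambda=\ln n,\qquad \kappa=\min(n,k),\qquad \alpha=n/\kappa .$$
For $0<\gamma\le1$, let $\beta_\gamma$ be the unique solution $\beta>2$ of
$$\beta\ln(\beta/2)-\beta+1=\frac{1-\gamma}{2\gamma}.\tag{1}$$
Let $h(\gamma)=(1-\gamma)/\ln2+2\gamma\beta_\gamma$ and $h(0)=1/\ln 2$. Linear size corresponds to $h(1)=8.622\ldots$, and quadratic size to $h(1/2)\approx5.63$.

**Theorem 1.** *For a uniform BDD with any given profile,*
$$L=\Theta_P\Big(n^2\prod_{i=1}^k\big(1-p_i^2/P_i^2\big)\Big)\qquad\text{and}\qquad H\le h(1)\ln n+O_P(1).$$

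**Theorem 2.** *There is an absolute constant $C$ such that a uniform element of $\mathcal B_{n,k}$ satisfies w.h.p.*
$$n\kappa\,\lambda^{-C}\le L_{\min}\le L\le n\kappa\,\lambda^{C}.$$
*If $n=O(k)$, then $L=\Theta_P(n^2)$.*

**Theorem 3.** *Assume $\ln\kappa/\ln n\to\gamma\in[0,1]$. For a uniform element of $\mathcal B_{n,k}$, both $H/\ln n$ and $H_{\min}/\ln n$ tend to $h(\gamma)$ in probability. If $\gamma>0$, then for any input $x$ chosen independently of the diagram,*
$$\frac{T(x)-\log_2\alpha-2\ln\kappa}{\sqrt{2\ln\kappa}}$$
*tends in law to a standard Gaussian.*

We make no attempt to optimize $C$.

## 3 Layer decomposition

In this section the BDD is uniform with a given profile. All estimates are uniform in the profile, so they also apply to $\mathcal B_{n,k}$.

**Automaton point of view.** We use the classical quasi-reduced form of a diagram [12,17].

**Definition 3 (States and arcs).** Let $Q_i$ be the set of functions of $x_1,\dots,x_i$ obtained by fixing $x_{i+1},\dots,x_k$. Its elements are *states*, and $w_i=|Q_i|$ is a *width*. For $i<k$, the states are the nodes of index at most $i$ that have a parent of index greater than $i$.

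*Layer* $i$ consists of arcs from $Q_i$ to $Q_{i-1}$. A node of index $i$ sends an arc to each child. Every other state sends one *idle* arc to itself. The *length* of a path is its number of non-idle arcs.

Put
$$U_i=1+p_{i+1}+\dots+p_k,\qquad v_i=\min(P_i,U_i),\qquad q_i=p_i/w_i,\qquad r_i=p_i/v_i .$$
Since $w_{i-1}\le w_i+p_i$, we have $p_i\le w_i\le v_i$. We also have $P_i+U_i=n+3$, $U_{i-1}\le2U_i$ and $P_i\le P_{i-1}^2$.

Call level $i$ *low* if $P_i\le U_i$, and *high* otherwise. For $i\ge1$, let $\xi_i=\ln(P_i/P_{i-1})$ if $i$ is low, and $\xi_i=\ln(U_{i-1}/U_i)=\ln(1+r_i)$ if $i$ is high. Then $r_i\le\xi_i$ on low levels and $r_i\le2\xi_i$ on high levels. Hence $\sum_{i\ge1} r_i=O(\lambda)$.

Number each $Q_i$, $0<i<k$, uniformly at random. Layer $i$ becomes a map $\delta_i:[w_i]\to[w_{i-1}]^2$, in which an idle arc is a diagonal pair.

**Proposition 1.** *Given the profile and the widths, the maps $\delta_i$ are independent. Each is uniform among the injective maps that take $p_i$ off-diagonal values and use every element of $[w_{i-1}]$.*

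*Proof.* Take any sequence of such maps. By injectivity and induction on $i$, the elements of $[w_i]$ compute distinct functions. All of them are reachable from the root, and those depending on $x_i$ are the off-diagonal ones. So these sequences are in bijection with the numbered diagrams. Every diagram with these widths has the same number of numberings. ∎

We condition further on each $\delta_i$ up to renumbering of its domain and codomain, and write $\mathbb P^*$ and $\mathbb E^*$ for the conditional law and expectation. Under $\mathbb P^*$ the layers remain independent, and each is invariant under both renumberings.

Follow a fixed input from a fixed state, and let $X_i$ indicate that $x_i$ is tested. The state reached in $Q_i$ depends only on the higher layers. Thus the $X_i$ are independent Bernoulli variables with parameters $q_i$. A path of length $\ell$ is followed by a fraction $2^{-\ell}$ of the inputs. Summing over the paths from a fixed state of $Q_a$ to $Q_b$, we get
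$$\mathbb E^*\sum z^{\text{length}}=\prod_{b<i\le a}\big(1+(2z-1)q_i\big).\tag{2}$$

Let $K_i$ count the ordered pairs of distinct arcs of layer $i$ with a common head. Put $c_i=K_i/(w_i(w_i-1))$, with $c_i=0$ if $w_i=1$, and put $\chi_b=\sum_{i>b}c_i$. These numbers are fixed by the conditioning. For fixed $s,s'\in Q_i$, consider the pairs formed by an arc from $s$ and an arc from $s'$. Their expected numbers are as follows.

| | all pairs | pairs with a common head |
|---|---|---|
| $s\ne s'$ | at most $(1+q_i)^2$ | $c_i$ |
| $s=s'$ | $1+3q_i$ | $1+q_i$ |

Two paths *merge* if, in some layer, they go from distinct states to the same state. Let $\tau=\sum_{b<i\le a}q_i$. For pairs of paths to $Q_b$ from two fixed states of $Q_a$, equal or not, the table gives
$$\mathbb E^*\#\{\text{pairs}\}\le e^{3\tau},\qquad \mathbb E^*\#\{\text{pairs that merge}\}\le e^{3\tau}\chi_b .\tag{3}$$

**Widths and collisions.** We now show that $q_i$ is close to $r_i$ and that $c_i$ is small. Here we condition on the profile only. Number the decision nodes $\nu_1,\dots,\nu_n$ by nondecreasing index, at random within each level. Call level $l$ *crowded* if $2p_l>P_{l-1}(P_{l-1}-1)$.

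**Lemma 1.** *Let $\nu$ lie in a level $l$ that is not crowded, and put $P=P_{l-1}$. Condition on the children of all other nodes. A given child of another node is a child of $\nu$ with probability at most $4/P$. A given other node has the same pair of children as $\nu$ with probability at most $2/(P(P-1))$.*

*Proof.* Consider the non-root decision nodes that have no parent among the other nodes. They must be children of $\nu$. If there are two, both probabilities vanish. If there is one, the other child of $\nu$ is uniform among $P-1$ nodes, and the second probability vanishes. If there is none, the pair of $\nu$ is uniform among at least $P(P-1)/2$ unused pairs. At most $2(P-1)$ of these contain a given node. ∎

**Proposition 2.** *For $n$ large, $\mathbb E(v_i-w_i)\le32v_i^2/n$ for all $i$. Moreover, the event $G$ that $w_i\ge v_i/400$ for all $i$ holds w.h.p.*

*Proof.* The case $i=k$ is trivial. For $i<k$ put $j=P_i-2$, so that $\nu_{j+1},\dots,\nu_n$ are the nodes above level $i$.

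*Low levels.* We adapt the spine and pool construction of [4] to a bottom-up order. Call an edge a *tree edge* if it comes from the parent of smallest number of its head. Condition on the tree edges. They determine the set $C_t$ of children of $\nu_1,\dots,\nu_{t-1}$, and the number $f_t$ of non-tree edges leaving $\nu_t$. We have $|C_t|\le t$ and $|C_{t+1}|=|C_t|+2-f_t$.

If $f_t=1$, the missing child of $\nu_t$ is any element of $C_t$. If $f_t=2$, the children form any pair of distinct elements of $C_t$ not used earlier in the level. The number of choices does not depend on the earlier choices. So the choices are successively uniform.

Fix a node $\nu$ of index at most $i$. If $\nu\notin C_{j+1}$, then $\nu\in Q_i$. Otherwise, as long as no node above level $i$ has chosen $\nu$, the next node $\nu_t$ chooses it with probability at least $f_t/t$. For every $u>j$,
$$\sum_{j<t\le u}f_t\ge2(u-j)-|C_{u+1}|\ge u-2j-1 .$$
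Abel summation gives $\sum_{t>j}f_t/t\ge\sum_{t=2j+2}^n1/t$. Hence $\mathbb P(\nu\notin Q_i)\le(2j+2)/(n+1)$, and $\mathbb E(P_i-w_i)\le2P_i^2/n$.

*High levels.* First let $i$ be arbitrary, and let $J=\{\nu_{j+1},\dots,\nu_{j+g}\}$ with $g\ge1$. Let $Z$ count the nodes of $J$ that share a child with an earlier node of $J$. The nodes of $J$ have at least $2(g-Z)$ distinct children. Those outside $Q_i$ lie in $J$, and there are at most $g-1$ of them. Thus
$$w_i\ge g+1-2Z.\tag{4}$$
If $J$ meets no crowded level, Lemma 1 shows that each node of $J$ is counted in $Z$ with probability at most $8g/P_i$, given the earlier ones.

If $i$ is high, then $P_i>n/2$, so no level above $i$ is crowded. Taking $g=U_i-1$ gives $\mathbb E(U_i-w_i)\le16g^2/P_i\le32v_i^2/n$.

*The event $G$.* An empty level changes neither $v_i$ nor $w_i$, so only nonempty levels matter. At most $2\lambda^2$ of them have $v_i<\lambda^2$. By the bound just proved, w.h.p. all of these have $w_i=v_i$.

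If $v_i\ge\lambda^2$, take $g=\lfloor v_i/200\rfloor$. Suppose $J$ meets no crowded level. Then $Z$ is dominated by a binomial variable with parameters $g$ and $1/25$. So $Z\le g/4$ except with probability $e^{-g/12}=o(1/n)$, and (4) gives $w_i\ge v_i/400$. Suppose instead that $J$ meets a crowded level $l$. Then $p_l\le w_{l-1}(w_{l-1}-1)$ forces $w_{l-1}\ge P_{l-1}/2\ge P_i/2$. Since $Q_{l-1}\subseteq Q_i\cup J$, we get $w_i\ge P_i/2-g\ge v_i/400$. ∎

**Proposition 3.** *Let $\Delta=\sum_{i\ge1}(q_i-r_i)$. Then $\Delta=O_P(1)$. For a low level $b$, $\mathbb E(\chi_b\mathbf 1_G)=O(1/P_b+\lambda/n)$. W.h.p., $\chi_b\le\lambda^2/P_b$ for all $b$.*

*Proof.* On $G$ we have $0\le q_i-r_i\le400p_i(v_i-w_i)/v_i^2$. So $\mathbb E(\Delta\mathbf 1_G)=O(1)$ by Proposition 2.

We claim that $\mathbb EK_i\le16p_iv_i/P_{i-1}$. A pair counted by $K_i$ consists of an arc from a node $\nu$ of index $i$ and an arc from another state. There are at most $2v_i$ arcs from other states. They are determined by the children of the nodes other than $\nu$, and their heads are such children. If level $i$ is not crowded, Lemma 1 proves the claim. If it is crowded, then $P_{i-1}\le4p_i/P_{i-1}$. Each head receives at most $2P_{i-1}$ arcs, so $K_i\le4v_iP_{i-1}$ and the claim follows again.

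Therefore $\mathbb E(c_i\mathbf 1_G)=O(r_i/P_{i-1})$. On low levels, $r_i/P_{i-1}=1/P_{i-1}-1/P_i$ telescopes. The lowest high level contributes at most $1/P_b$, and the other high levels contribute $O(\lambda/n)$. Finally $\mathbb E(\mathbf 1_G\sum c_iP_{i-1})=O(\lambda)$. So w.h.p. $\sum c_iP_{i-1}\le\lambda^2$, which gives the last assertion. ∎

## 4 Counting paths

**Diagrams with a given profile.** Let $Y_b$ be the number of paths from the root to $Q_b$, so that $Y_b\le Y_0=L$. Put $\Pi_b=\prod_{i>b}(1+r_i)$. By (2),
$$\mathbb E^*Y_b=\prod_{i>b}(1+q_i)\le e^\Delta\Pi_b .\tag{5}$$

**Proposition 4.** *For a low level $b$, $\mathbb P(Y_b<\Pi_b/800)=O(1/P_b)+o(1)$.*

*Proof.* Choose $a$ with $\lambda\le U_a\le2\lambda$, and let $Y$ count the paths from $Q_a$ to $Q_b$. Then $Y\le Y_b$. Since $\Pi_a=U_a$, on $G$ we have $\mathbb E^*Y\ge w_a\Pi_b/U_a\ge\Pi_b/400$.

Consider the expected number of ordered pairs of paths from $Q_a$ to $Q_i$, and the expected number of such pairs with a common end. Divide both by $w_a^2\prod_{i<j\le a}(1+q_j)^2$, and call the results $\phi_i$ and $\psi_i$. Then $\phi_a=1$ and $\psi_a=1/w_a$. The table gives
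$$\phi_{i-1}\le\phi_i+\frac{q_i}{(1+q_i)^2}\psi_i,\qquad \psi_{i-1}\le\frac{\psi_i}{1+q_i}+c_i\phi_i .$$
Adding, $\phi_{i-1}+\psi_{i-1}\le(1+c_i)(\phi_i+\psi_i)$. Hence $\phi_b\le(1+1/w_a)e^{\chi_b}$. By Chebyshev's inequality, $\mathbb P^*(Y<\mathbb E^*Y/2)=O(\chi_b+1/w_a)$. Propositions 2 and 3 complete the proof. ∎

*Proof of Theorem 1.* Over the high levels, $\prod(1+r_i)$ telescopes to $\Theta(n)$, while $\prod(1+p_i/P_i)=\Theta(1)$. Also $\prod_{i\ge1}(1-p_i/P_i)=2/(n+2)$. Thus
$$\Pi_0=\Theta\Big(n\prod_{i\ge1}(1+p_i/P_i)\Big)=\Theta\Big(n^2\prod_{i\ge1}(1-p_i^2/P_i^2)\Big).$$
By (5), $L=O_P(\Pi_0)$. Conversely, fix $M\ge2$ and let $b$ be the lowest level with $P_b\ge M$. Then $P_b\le M^2$, so $\Pi_b\ge\Pi_0/M^2$. By Proposition 4, $L\ge\Pi_0/(800M^2)$ with probability $1-O(1/M)-o(1)$.

For the height, let $\beta=\beta_1$. By (2) and Bernoulli's inequality,
$$\mathbb E^*(\beta/2)^H\le\prod_{i\ge1}(1+q_i)^{\beta-1}=O_P(n^{2(\beta-1)}).$$
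Since $\beta-1=\beta\ln(\beta/2)$, we get $H\le2\beta\lambda+O_P(1)$. ∎

**The profile of a uniform BDD.** From now on the diagram is uniform in $\mathcal B_{n,k}$. We study its profile by switching arguments: we transform a diagram and record enough integers to undo the transformation. A node of a BDD is named by its rank in preorder.

To *split* a level with $p$ nodes is to move a nonempty proper subset of it to a new level inserted just above. This can be done in $2^p-2$ ways. Splitting level $i$ can be undone if $P_{i-1}$ is known. Hence, for each $j$ and each $p\ge2$,
$$\mathbb P(\exists i:\ P_{i-1}=j,\ p_i\ge p)\le\frac{N(n,k+1)}{(2^p-2)\,N(n,k)} .\tag{6}$$

To *pack* $m$ nodes is to give them new indices and children so that they compute the first $m$ nonconstant functions, listed by increasing index. They then occupy the $\lceil\log_2\log_2(m+2)\rceil$ lowest levels. Their children are packed nodes or sinks. When a transformation yields an index below $k$, we restore index $k$ by inserting empty levels at the bottom.

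**Lemma 2.** *If $k>\lambda^3$, then $N(n,k+1)\le e^{O(\alpha\lambda^2)}N(n,k)$. If $n\le Ak$ for a constant $A$, then $N(n,k+1)=O(N(n,k))$.*

*Proof.* If $k\ge n$, deleting an empty level gives $(k+1-n)N(n,k+1)\le kN(n,k)$. So the ratio is at most $n$.

Let $\lambda^3<k<n$. We first show how to delete one node from a BDD with $n'\ge n$ decision nodes, changing the children of only $O(1)$ others. At most $n'/4$ nodes have eight parents or more. At most $n'/2$ have two children that are both decision nodes with a single parent. Fewer than $\sqrt{n'}$ lie in a level $i$ with $P_i<\sqrt{n'}+2$. Choose a non-root decision node $\nu$ outside these three sets.

One child of $\nu$ is a sink or has another parent. Remove $\nu$ and redirect its incoming edges to its other child. If a node now has two equal children, replace one of them by a different sink. While two nodes of a level have the same pair, give one of them an unused pair. Such a pair exists, since at least $\sqrt{n'}+1$ nodes lie below that level. No decision node loses its last parent, so the result is a BDD.

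Now take an element of $\mathcal B_{n,k+1}$. Its $\lceil3\lambda\rceil$ smallest levels among $1,\dots,k$ contain $m=O(\alpha\lambda)$ nodes. Remove these levels and pack their nodes into new levels at the bottom. At most $2m+1$ decision nodes now have no parent. Make them the leaves of a balanced binary tree placed above everything else. This adds at most $2m$ nodes, and for large $n$ the index is at most
$$k+1-\lceil3\lambda\rceil+\lceil\log_2\log_2(m+2)\rceil+\lceil\log_2(2m+1)\rceil\le k .$$
Delete nodes one at a time until $n$ remain. The whole transformation can be undone from $O(\alpha\lambda)$ integers of magnitude $O(n)$. This proves the first assertion.

Finally let $n\le Ak$, and take a uniform element of $\mathcal B_{n,k+1}$. Call $i\in\{2,\dots,k\}$ *fusible* if:

- $p_i+p_{i-1}\le8A$;
- no edge joins level $i$ to level $i-1$;
- no node of level $i$ has the same pair of children as a node of level $i-1$.

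The first condition fails for at most $k/4$ values of $i$. Among the other values, the second fails on $\mathbb P^*$-average at most $\sum2p_iq_{i-1}\le16A\sum q_i=O_P(\lambda)$ times. For the third, set aside the at most $2\sqrt n$ nonempty levels with $P_{i-1}\le2\sqrt n$. By Lemma 1, the rest produce $O(1)$ failures on average.

So w.h.p. at least $k/2$ values are fusible. Uniting the two levels gives an element of $\mathcal B_{n,k}$, and each element is obtained at most $2^{8A}k$ times. ∎

Put $W=\alpha\lambda^3$. If $\alpha\ge\lambda^3$, put $m=\alpha/\lambda^2$ and $t=\lceil\log_2m\rceil+2$. Otherwise put $m=1$ and $t=0$. In both cases $t=\log_2\alpha+O(\ln\lambda)$. The next proposition says that no level is much larger than $\alpha$, and that both ends of the diagram use almost as few levels as possible.

**Proposition 5.** *W.h.p. $p_i\le W$ for all $i$. If $\alpha\ge\lambda^3$, then w.h.p. $U_{k-t}>m$ and $P_{t'}>m$, where $t'=\lceil\log_2\log_2m\rceil+2$.*

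*Proof.* The first claim is trivial if $k\le\lambda^3$. Otherwise it follows from Lemma 2 and (6), summed over $j\le n+1$.

If $U_{k-t}\le m$, replace the nodes above level $k-t$ by a balanced tree with leaf set $Q_{k-t}$. This tree has at most $t-2$ levels, and it has no more nodes than it replaces, since $w_{k-t}\le U_{k-t}$. If instead $P_{t'}\le m$, discard the decision nodes of index at most $t'$ outside $Q_{t'}$, and pack those in $Q_{t'}$. In either case we save at least two levels and lose $u$ nodes, with $0\le u\le m$.

A largest level has at least $\alpha>m$ nodes, so it lies outside the replaced part. Insert a new level just above it. For each of its first $u$ nodes $\nu$, place there a node with children $(\nu,\bot)$ that takes over the incoming edges of $\nu$. Then split the largest level, in one of at least $2^\alpha-2$ ways.

We obtain an element of $\mathcal B_{n,k}$. The original diagram and the split can be recovered from it and $O(m)$ integers of magnitude $O(n)$. So the probability of failure is at most $n^{O(m)}/(2^\alpha-2)=o(1)$. ∎

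Call the conditioning that defines $\mathbb P^*$ *typical* if $G$ holds, $\Delta\le\ln\lambda$, $\chi_b\le\lambda^2/P_b$ for all $b$, and the profile is as in Proposition 5. It is typical w.h.p. From here on, statements about $\mathbb P^*$ are uniform over typical conditionings.

Call a level $i\ge1$ *wide* if it is low with $P_{i-1}\ge W$, or high with $U_i\ge W$.

**Proposition 6.** *For a typical conditioning,*
$$\sum_{i\text{ wide}}\big(r_i^2+|r_i-\xi_i|\big)=O(1),\tag{7}$$
$$\sum_{i>k-t}(1-q_i)=O(1),\qquad\sum_{i=1}^{k-t}q_i=2\ln\kappa+O(\ln\lambda),\qquad\sum_{i=1}^{k-t}q_i^2=O(\ln\lambda).\tag{8}$$

*Proof.* On a low level, both $r_i^2$ and $|r_i-\xi_i|$ are at most $p_i(1/P_{i-1}-1/P_i)$. On a high level, both are at most $2p_i(1/U_i-1/U_{i-1})$. Since $p_i\le W$, (7) follows by telescoping.

Next, $\prod_{i>k-t}\frac{1+q_i}2\ge U_{k-t}2^{-t}\ge1/8$. This gives the first estimate in (8). In the other two we may replace $q_i$ by $r_i$, since $\Delta\le\ln\lambda$.

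Let $b_0$ be the lowest level with $P_{b_0}>m$. Then $b_0=O(\ln\lambda)$, and both $P_{b_0}$ and $U_{k-t}$ lie in $[m,2W]$. Over the levels of $(b_0,k-t]$ that are not wide, $\sum\xi_i\le2\ln(2W/m)=O(\ln\lambda)$. With (7), this proves the third estimate. It also reduces the second to the evaluation of $\sum_{b_0<i\le k-t}\xi_i$.

If $W\le n/4$, then $P_i$ and $U_i$ are both $\Theta(n)$ at the highest low level. The sum telescopes to
$$\ln(n/P_{b_0})+\ln(n/U_{k-t})+O(1)=2\ln\kappa+O(\ln\lambda).$$
If $W>n/4$, the sum is at most $2\ln((n+2)/m)=O(\ln\lambda)$, and $\ln\kappa=O(\ln\lambda)$ as well. ∎

**The unfolding of a uniform BDD.** We can now prove all of Theorems 2 and 3 except the lower bounds on $L_{\min}$ and $H_{\min}$.

*Number of leaves.* By (2) and (8), $\mathbb E^*L\le2^t\kappa^2\lambda^{O(1)}=n\kappa\lambda^{O(1)}$. Markov's inequality gives the upper bound of Theorem 2.

If $n=O(k)$, then (6) and Lemma 2 give $\mathbb E\sum_ip_i^2/P_{i-1}^2=O(\sum_jj^{-2})=O(1)$. Since $-\ln(1-p_i^2/P_i^2)\le p_i^2/P_{i-1}^2$, the product in Theorem 1 is $\Theta_P(1)$. Hence $L=\Theta_P(n^2)$.

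*Evaluation time.* Under $\mathbb P^*$, $T(x)$ is a sum of independent Bernoulli variables. By (8), its mean is $\log_2\alpha+2\ln\kappa+O(\ln\lambda)$ and its variance is $2\ln\kappa+O(\ln\lambda)$. For $\gamma>0$, Lindeberg's theorem gives the Gaussian limit.

*Height.* For fixed $\beta>2$, (2) and (8) give $\mathbb E^*(\beta/2)^H\le\beta^t\kappa^{2(\beta-1)}\lambda^{O(1)}$. So w.h.p.
$$\frac H\lambda\le\frac{1-\gamma}{\ln2}+\frac{1-\gamma+2\gamma(\beta-1)}{\ln(\beta/2)}+o(1).$$
Take $\beta=\beta_\gamma$ if $\gamma>0$, and let $\beta\to\infty$ if $\gamma=0$. By (1), we obtain $H\le(h(\gamma)+o(1))\lambda$ w.h.p.

## 5 Bounding all decision trees

We show that on many inputs every decision tree must make almost as many queries as the BDD does. We do so by exhibiting disjoint sets of variables, each of which can change the output. This is Nisan's block sensitivity argument [14].

**Forcing queries.** Fix a low level $b$ with $P_b\ge\alpha\lambda^{1000}$. In this section $x$ is an assignment of $x_{b+1},\dots,x_k$, and $T_b(x)=\sum_{i>b}X_i$ is the number of these variables that are tested. Flipping one tested variable leads to a state of $Q_b$, called a *companion* of $x$. We say that $x$ is *separated* if $T_b(x)\le\lambda^2$ and its $T_b(x)$ companions are distinct.

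**Lemma 3.** *Let $1\le\theta_i\le A$ for a constant $A$. For every $x$,*
$$\mathbb E^*\Big[\mathbf 1_{x\text{ not separated}}\prod_{i>b}\theta_i^{X_i}\Big]=O(\lambda^6/P_b)\prod_{i>b}\big(1+(\theta_i-1)q_i\big).$$

*Proof.* Reweight $\mathbb P^*$ by the density $\prod_{i>b}\theta_i^{X_i}/(1+(\theta_i-1)q_i)$. The $X_i$ remain independent and their sum has mean $O(\lambda)$. So $T_b(x)>\lambda^2$ has probability $o(1/n)$.

Reveal the layers from the top. Follow $x$ and the flipped assignments created so far, and stop if there are more than $\lambda^2$ of the latter. Their states stay distinct unless two of them have arcs with a common head. Given the higher layers, layer $i$ has density at most $A$ with respect to $\mathbb P^*$. So this happens in layer $i$ with probability $O(\lambda^4c_i)$. Summing gives $O(\lambda^4\chi_b)=O(\lambda^6/P_b)$. ∎

**Lemma 4.** *Fix distinct states $s_1,\dots,s_u\in Q_b$ with $u\le\lambda^2$. With $\mathbb P^*$-probability $1-o(1)$, the layers $1,\dots,b$ have the following property. There are disjoint sets of variables $V_1,\dots,V_u$ such that, for at least a fraction $\lambda^{-57}$ of the $y\in\{0,1\}^b$, each $s_j$ is nonconstant on the inputs that agree with $y$ outside $V_j$.*

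*Proof.* Let $d$ be the lowest level with $P_d\ge P_b\lambda^{-200}$, and $d_0$ the lowest level with $P_{d_0}\ge\lambda^3$. Then $P_d\le2P_b\lambda^{-200}$, $P_{d_0}\le\lambda^6$ and $d_0<d<b$.

*Step 1: the states of $Q_d$ often disagree.* We have $\sum_{i=1}^{d_0}q_i\le7\ln\lambda$. By (2), the sum of $2^{\text{length}}$ over the paths from $Q_{d_0}$ to the sinks has mean at most $\lambda^{27}$. So w.h.p. all these paths have length at most $28\log_2\lambda$. Two distinct states of $Q_{d_0}$ disagree on some input, and thus on every input that follows the same two paths. They therefore disagree on at least a fraction $\lambda^{-56}$ of the inputs.

Take a uniform pair of distinct states of $Q_d$ and a uniform $y'\in\{0,1\}^d$. The two paths reach the same state of $Q_{d_0}$ with probability at most $\chi_{d_0}\le1/\lambda$, on average over the layers. So w.h.p. the layers make this probability at most $1/2$. The two states then disagree on $y'$ with probability at least $\lambda^{-56}/2$.

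Let $\rho(y')$ be the fraction of $Q_d$ taking the less frequent value on $y'$. Given $y'$, the probability of disagreement is at most $2\rho(y')$. Hence $\rho$ has mean at least $\lambda^{-56}/4$. Call $y'$ *balanced* if $\rho(y')\ge\lambda^{-57}$. At least a fraction $2\lambda^{-57}$ of the $y'$ are balanced.

*Step 2: disjoint trees.* Let $\tau=\sum_{d<i\le b}q_i$. By (7), $199\ln\lambda\le\tau\le202\ln\lambda$. On these levels $q_i\le400W/P_d\le\lambda^{-796}$, and $\chi_d\le\lambda^{-798}$.

Follow all paths from $s_1,\dots,s_u$ down to $Q_d$. By (3), at each level the expected number of pairs of paths is at most $\lambda^4e^{3\tau}\le\lambda^{610}$. The probability that two paths merge, or pass through distinct nodes of the same index in $(d,b]$, is therefore at most
$$\lambda^{610}\Big(\chi_d+\sum_{d<i\le b}q_i^2\Big)=o(1).$$
So w.h.p. the paths form $u$ disjoint trees that test disjoint sets of variables $V_1,\dots,V_u$.

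Suppose a tree has at most $2^{\tau/2-1}$ leaves. Then at least half of the inputs follow a path of length less than $\tau/2$ in it. For a fixed input this has probability at most $e^{-\tau/8}$, by Chernoff's bound. So, except with probability $2ue^{-\tau/8}=o(1)$, every tree has at least $2^{\tau/2-1}\ge\lambda^{60}$ leaves.

*Step 3: every tree takes both values.* Layer $d+1$ is invariant under renumbering of its codomain. So, given its cardinality, the leaf set of each tree is a uniform subset of $Q_d$, independent of the lower layers. On a balanced $y'$, the probability that some tree has leaves of a single value is at most $2u(1-\lambda^{-57})^{\lambda^{60}}=o(1)$. By Markov's inequality, w.h.p. at least half of the balanced $y'$ give both values in every tree. Every extension $y$ of such a $y'$ has the required property. ∎

Call $x$ *good* if it is separated and its companions have the property of Lemma 4. The companions depend only on the layers above $b$. Given these layers, a separated $x$ is therefore good with probability $1-o(1)$.

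**Proposition 7.** *If $x$ is good, then for at least a fraction $\lambda^{-57}$ of the $y\in\{0,1\}^b$, every decision tree for the function queries at least $T_b(x)$ distinct variables on the input $(y,x)$.*

*Proof.* Let the companion $s_j$ come from flipping $x_{i_j}$, and take $y$ as in Lemma 4. Flipping $x_{i_j}$ and suitably resetting the variables of $V_j$ changes the output. So the tree must query a variable in each of the disjoint sets $\{x_{i_j}\}\cup V_j$. ∎

**Size of decision trees.** We now finish the proof of Theorem 2.

*Proof of the lower bound in Theorem 2.* Suppose first that $\kappa<\lambda^{1001}$, so that $k=\kappa$. Any diagram in $\mathcal B_{n,k}$ has a width $w_i\ge\alpha$. Permuting the heads of layer $i+1$ while keeping the lower layers gives $w_i!$ distinct functions with the same profile. Hence $N(n,k)\ge(\alpha/e)^\alpha$. There are at most $(8k)^\alpha=o(N(n,k))$ decision trees with at most $\alpha$ leaves. So w.h.p. $L_{\min}>\alpha\ge n\kappa\lambda^{-2002}$.

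Now let $\kappa\ge\lambda^{1001}$, and let $b$ be the lowest level with $P_b\ge\alpha\lambda^{1000}$. Then $P_b\le2\alpha\lambda^{1000}$, so $b$ is low. By (7), $\Pi_b=\Theta(n^2/P_b)=\Theta(n\kappa\lambda^{-1000})$.

The average of $2^{T_b(x)}$ over all $x$ equals $Y_b$, which is w.h.p. at least $\Pi_b/800$ by Proposition 4. Apply Lemma 3 with $\theta_i=2$, Lemma 4 and (5). They show that the $x$ that are not good contribute $o(e^\Delta\Pi_b)$ to this average in $\mathbb P^*$-expectation. Since $\Delta=O_P(1)$, w.h.p. the good $x$ contribute at least $\Pi_b/1600$.

A decision tree has at least as many leaves as the average of $2^D$ over all inputs, where $D$ is the number of distinct variables it queries. Proposition 7 gives $L_{\min}\ge\lambda^{-57}\Pi_b/1600$. ∎

**Depth of decision trees.** It remains to find one good $x$ with a very long path. As in the study of branching random walks [1,6], we count paths whose length grows at a steady rate.

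*Proof of the lower bound in Theorem 3.* If $\gamma=0$, use $H_{\min}\ge\log_2L_{\min}$ and Theorem 2. Let $\gamma>0$ and $\beta=\beta_\gamma$, and put $\eta=(1-\gamma)/(2\gamma)$. Fix $\varepsilon\in(0,\gamma)$ and let $M=\alpha n^\varepsilon$.

Let $a$ be the highest level with $U_a\ge M$, and $b$ the lowest level with $P_b\ge M$. Both $U_a$ and $P_b$ are at most $2M=o(n)$. For $b<i\le a$ we have $w_i\ge M/400$ and $q_i\le n^{-\varepsilon+o(1)}$. By (7),
$$\sum_{b<i\le a}q_i=(2\gamma-2\varepsilon+o(1))\lambda .$$
Write this sum as $R\tau$, where the constant integer $R$ is chosen below. Cut $(b,a]$ into $R$ intervals, each with $\sum q_i=\tau+O(n^{-\varepsilon/2})$. Put $\ell=\lfloor\beta\tau\rfloor$.

From a fixed state, the expected number of paths that cross an interval with length $\ell$ is $2^\ell\,\mathbb P^*(\sum X_i=\ell)$. Since $\lambda\max q_i\to0$, this is asymptotic to the Poisson value
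$$\mu=e^{-\tau}(2\tau)^\ell/\ell!=e^{-\eta\tau}n^{o(1)},$$
where the last equality uses Stirling's formula and (1). Hence $\mu\le n^{o(1)}$, and $\mu^{-j}\le\alpha n^{o(1)}$ for $0\le j\le R$. Choose $R$ so large that $e^{3\tau}/\mu^2\le n^{\varepsilon/8}$, and put $\Gamma=n^{\varepsilon/4}$.

*Step 1: there are many long paths.* The paths from the root to $Q_a$ form a prefix code. So at most $\alpha$ of them have length less than $\log_2\alpha$. Let $S$ be the set of states of $Q_a$ not reached by these short paths. Then $|S|\ge M/800$. Condition on the layers above $a$, which determine $S$.

Call a path from $S$ *regular* if it has length $\ell$ in each interval it crosses. Define $\phi_j$ and $\psi_j$ as in Proposition 4, for regular paths through the first $j$ intervals, normalizing by the square of their expected number. Thus $\phi_0=1$ and $\psi_0\le800/M$.

Consider pairs of paths of length $\ell$ across one interval. Suppose they start from distinct states. In a layer, two distinct states are both nodes of index $i$ with probability at most $q_i^2$, and both idle with probability at most $(1-q_i)^2$. Each of the two mixed outcomes has probability $q_i(1-q_i)w_i/(w_i-1)$, and a pair of paths has at most $2\ell$ mixed layers. So the expected number of pairs that do not merge is at most $(1+o(1))\mu^2$. The pairs that merge are bounded by (3).

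Suppose instead that they start from the same state. Then (3) bounds the number of pairs, and a pair with a common end either consists of two equal paths or merges. Since $\chi_b\le\lambda^2/M$, we obtain
$$\phi_j\le(1+o(1))\phi_{j-1}+\Gamma\psi_{j-1},\qquad\psi_j\le\frac2\mu\psi_{j-1}+\frac\Gamma M\phi_{j-1}.$$
By induction on $j\le R$, $\psi_j\le\Gamma\alpha n^{o(1)}/M=n^{-3\varepsilon/4+o(1)}$ and $\phi_j=1+o(1)$. By Chebyshev's inequality, w.h.p. at least $Me^{-\eta R\tau}n^{-o(1)}$ regular paths reach $Q_b$.

*Step 2: one of them carries a good input.* Let $\mathcal X$ be the set of $x$ that make at least $\log_2\alpha$ tests above level $a$ and exactly $R\ell$ tests in $(b,a]$. By Step 1, w.h.p. the average of $2^{T_b(x)}\mathbf 1_{x\in\mathcal X}$ is at least $Me^{-\eta R\tau}n^{-o(1)}$.

Apply Lemma 3 with $\theta_i=2$ above $a$ and $\theta_i=\beta$ in $(b,a]$. The expected contribution to this average of the $x$ that are not separated is at most
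$$O(\lambda^6/M)\cdot e^\Delta U_a\cdot(2/\beta)^{R\ell}e^{(\beta-1)R\tau}\le e^{-\eta R\tau}n^{o(1)},$$
again by (1). Since $M\ge n^\varepsilon$, w.h.p. $\mathcal X$ contains a separated assignment. The lexicographically first one depends only on the layers above $b$, so it is good w.h.p. Proposition 7 then gives
$$H_{\min}\ge\log_2\alpha+R\ell=\big(h(\gamma)-2\beta\varepsilon+o(1)\big)\lambda .$$
As $\varepsilon$ is arbitrary and $H_{\min}\le H$, Theorem 3 follows. ∎

*To conclude, exponential compaction is atypical among diagrams of any given size or profile. A generator meant to exercise sharing must therefore be biased by some other parameter, and formula (2) points to the widths. We leave open the limit law of $L/n^2$ at linear size, and the true order of the ratio $L/L_{\min}$, for which we obtain only a polylogarithmic bound.*
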